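# The Price of Outlier Customers in Dynamic Pricing: Minimax Regret Against the Best Price in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much revenue a retailer who learns demand must lose to outlier customers. In the online ε-contamination model of Chen and Wang (2022), all but $\varepsilon T$ of $T$ periods follow one unknown demand curve. Their regret bound is $\widetilde O(\sqrt T+\varepsilon T)$, and they leave open the optimal regret against the best fixed price in hindsight. We show that if the outliers obey the law of demand, this regret is $\Theta(\sqrt T+\varepsilon^{1/3}T^{2/3})$ for one product and $\widetilde\Theta(\sqrt T+\varepsilon^{n/(n+2)}T^{(n+1)/(n+2)})$ for any fixed number $n$ of products. A single policy attains these rates up to logarithms for every $\varepsilon\in[0,1]$, with high probability and against an adaptive adversary. For one product, not knowing $\varepsilon$ costs a factor of exactly $\Theta((\log T)^{2/5})$. The improved rate persists under slack inventory. Under binding inventory the term $\varepsilon T$ is necessary, and a variant of the policy attains $\widetilde O(\sqrt T+\varepsilon T)$ in network revenue management.

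**Keywords:** dynamic pricing • ε-contamination model • minimax regret • adaptive discretization

## 1. Introduction

Demand learning is usually analyzed under one of two extreme models. If all customers share one smooth demand curve, a retailer selling one product for $T$ periods can hold regret to about $\sqrt T$. If an adversary chooses the valuations, the optimal regret is about $T^{2/3}$ (Kleinberg and Leighton 2003). Real markets lie in between, because most customers follow a stable curve and some do not. Two questions follow. How much revenue must be lost because of the exceptions? Can a policy limit itself to that loss without knowing how many exceptions there are?

Chen and Wang (2022) formalized this situation with an online version of the ε-contamination model of Huber (1964). In period $t$ the retailer posts a price $p_t$ and observes a demand with mean $f_t(p_t)$. The curve $f_t$ equals an unknown typical curve $f_0$, except in $\varepsilon T$ adversarially chosen periods. They prove regret $\widetilde O(\sqrt T+\varepsilon T)$ relative to a market with no outliers. Their matching lower bound lets the outliers buy nothing, so it counts revenue that no price could have earned.

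The loss that a better policy might avoid is the regret against the best fixed price for the customers who actually came. Chen and Wang raise this benchmark in their Section 3.2 and ask whether $\widetilde O(\sqrt T)$ regret is attainable. We determine the minimax regret for it. We assume only that outliers obey the law of demand, which for one product means that their curves are nonincreasing. For $n$ products the answer, up to logarithms, is $\sqrt T+\rho(\varepsilon)$, where

$$\rho(\varepsilon):=\varepsilon^{\frac n{n+2}}\,T^{\frac{n+1}{n+2}}=\sqrt T\,(\varepsilon\sqrt T)^{\frac n{n+2}}. \tag{1}$$

Thus $\widetilde O(\sqrt T)$ regret is attainable exactly when $\varepsilon=\widetilde O(T^{-1/2})$. Beyond that point, the loss for one product grows only as the cube root of the number of outliers.

The rate has a simple explanation. Outliers can flatten the typical revenue peak over a window of width $\sqrt\varepsilon$. They can then hide a bump of height $h$ in any of $(\varepsilon/h)^n$ places. Finding it takes $(\varepsilon/h)^nh^{-2}$ periods, and equating this number with $T$ gives $hT=\rho(\varepsilon)$.

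The main difficulty is that $\varepsilon$ is unknown, so the retailer does not know how irregular the revenue is. Adapting to unknown regularity normally costs a power of $T$ in bandit problems. We avoid this cost by choosing each price grid according to the exploration that a market without outliers can afford. At a quadratic peak, these grids turn out to be just fine enough for every $\varepsilon$ and in every dimension. Table 1 lists the results.

**Table 1.** Regret Against the Best Fixed Price in Hindsight

| Setting | Regret | Policy |
|---|---|---|
| $n$ products, $\varepsilon$ unknown | $\widetilde\Theta(\sqrt T+\rho(\varepsilon))$ | Algorithm 1 |
| One product, $\varepsilon$ known | $\Theta(\sqrt T+\varepsilon^{1/3}T^{2/3})$ | Algorithm 2 |
| One product, $\varepsilon$ unknown | Worst-case extra factor $\Theta((\log T)^{2/5})$ | Algorithm 2 |
| Resource network, $\varepsilon$ unknown | $\widetilde O(\sqrt T+\varepsilon T)$, with $\varepsilon T$ necessary | Algorithm 3 |

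Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 give the upper bounds, Section 6 gives the lower bounds, and Section 7 treats inventory. Section 8 concludes. The more technical proofs follow the references.

## 2. Related Work

Three lines of research are relevant.

### 2.1. Dynamic Pricing Literature

Kleinberg and Leighton (2003) obtained the two endpoint rates for one product, using different policies. Wang et al. (2014) obtained $\widetilde O(\sqrt T)$ regret under an inventory constraint. Besbes and Zeevi (2012) and Miao and Wang (2021) studied networks without outliers.

The closest work is Chen and Wang (2022). We take from it the model and the use of a self-bounding argument together with quadratic revenue gaps. Krishnamurthy et al. (2021) and Kalupahana et al. (2026) study corrupted feedback about a fixed valuation or valuation function, and their bounds are linear in the corruption.

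### 2.2. Literature on Corruption-Robust Bandits

For finitely many arms, Bubeck and Slivkins (2012) and Zimmert and Seldin (2021) give policies that are near-optimal for both stochastic and adversarial rewards. Lykouris et al. (2018) and Gupta et al. (2019) study corrupted rewards. Kang et al. (2023) treat Lipschitz rewards, measuring regret against the uncorrupted optimum. For zooming dimension $z$ and an unknown corruption budget $C\ge1$, their bound is $\widetilde O(C^{1/(z+2)}T^{(z+1)/(z+2)})$.

### 2.3. Literature on Continuum-Armed Bandits

Adaptive discretization, or zooming, is due to Kleinberg et al. (2008) and Bubeck et al. (2011). Podimata and Slivkins (2021) extend it to adversarial rewards, including multiproduct pricing. Remark 1 compares their bound with ours. Locatelli and Carpentier (2018) and Hadiji (2019) prove that adapting to unknown smoothness has a polynomial cost, and our adaptation lower bound follows their style of argument.

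The weight update in Algorithm 1 combines three known devices: expert-specific learning rates (Gaillard et al. 2014), weight sharing (Herbster and Warmuth 1998), and implicit exploration (Neu 2015). Giving different arms different guarantees follows Lattimore (2015).

## 3. Model Primitives

There are $n$ products and $T\ge4$ periods. Prices lie in $[0,1]^n$, and $\|\cdot\|$ is the maximum norm. A *demand curve* is a measurable map from $[0,1]^n$ to $\mathcal X=\{d\ge0:\sum_id_i\le1\}$.

In period $t$ an adversary chooses a curve $f_t$, knowing the past but not the current price. The retailer posts $p_t$ and observes $d_t\in\mathcal X$, which has conditional mean $f_t(p_t)$. Write $r_t(p)=\langle p,f_t(p)\rangle\in[0,1]$. A period is *typical* if $f_t=f_0$ and is an *outlier* period otherwise. There are at most $\varepsilon T$ outlier periods. Inventory is unlimited until Section 7.

### 3.1. Assumptions

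**Assumption 1 (Nondegenerate Peak).** *There are a price $p^o$ and constants $\mu,M>0$ such that, for all prices $q\le p$,*
$$\Delta(p):=r_0(p^o)-r_0(p)\ge\mu\|p-p^o\|^2,\qquad r_0(p)-r_0(q)\le M\|p-q\|\big(\|p-p^o\|+\|p-q\|\big).$$

**Assumption 2 (Law of Demand).** *Let $g$ be an outlier curve and let $q\le p$. Suppose that every product in a set $S$ receives a positive price cut $p_i-q_i$ that exceeds every cut outside $S$. Then $\sum_{i\in S}g_i(q)\ge\sum_{i\in S}g_i(p)$.*

Assumption 1 holds if $r_0$ is $C^2$ and has a unique maximizer that is interior and has a negative definite Hessian. Concavity is not needed. For $n=1$, it follows from Assumptions 1 and 2 of Chen and Wang (2022) on the price range $[0,1]$. Without its second inequality, regret can be $\Omega(T^{3/5})$ even when there are no outliers (Dai et al. 2026).

Assumption 2 allows discontinuous curves. It holds for every customer who buys at most one item to maximize value minus price, and for all mixtures of such customers.

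It also holds for smooth, diagonally dominant substitutes. Suppose the Jacobian $\nabla g$ has nonnegative off-diagonal entries and that all its row and column sums are at most $-c\le0$. Then $-\mathbf 1_S^\top\nabla g\,\mathbf 1_{S'}\ge c$ for nested nonempty sets $S,S'$. The upper level sets of $p-q$ are nested with $S$, and integrating over them gives

$$\mathbf 1_S^\top\nabla g\,(q-p)\ge c\,\|p-q\|. \tag{2}$$

Some restriction on outliers is needed. Outliers who buy only at one secret price near $p^o$ would force regret of order $\varepsilon T$.

### 3.2. Policies and Regret

A policy $\pi$ draws $p_t$ using past prices and demands. Its regret is
$$R_T=\sup_p\sum_{t=1}^T\big[r_t(p)-r_t(p_t)\big].$$

Let $\mathfrak R_T(\pi,\varepsilon)$ be the supremum of $\mathbb E R_T$ over all instances that satisfy Assumptions 1 and 2 with given $\mu,M$, have at most $\varepsilon T$ outlier periods, and have their curves fixed in advance. A value $\varepsilon\ge1$ places no limit on the number of outliers. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $n,\mu,M$.

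Taking $p=p^o$ in the definition of $R_T$ gives

$$\mu\sum_t\|p_t-p^o\|^2\le\sum_t\Delta(p_t)\le R_T+2\varepsilon T. \tag{3}$$

## 4. Dynamic Pricing Without Inventory Constraints

We first explain why the usual grid of $T^{1/4}$ prices fails. Let $f_0(p)=1-p$, and give all outliers one valuation at a distance of order $\sqrt\varepsilon$ below $1/2$. This valuation can be the best price. Typical revenue has slope of order $\sqrt\varepsilon$ there, so the best grid price can lose $\sqrt\varepsilon\,T^{3/4}$, which is much more than $\rho(\varepsilon)$.

The first lemma shows that $\sqrt\varepsilon$ is the largest relevant slope in mean square. Its proof gives larger discounts to more expensive products, a device from mechanism design (see Balcan et al. 2008).

**Lemma 1.** *Suppose $\sum_tr_t(p)\ge\sum_tr_t(p^o)$. There are numbers $\sigma_t\ge0$ with $\sum_t\sigma_t^2\lesssim\varepsilon T$ and the following property. For every $\delta>0$, the grid $G(\delta)=\big((\delta\mathbb Z\cap[0,1])\cup\{1\}\big)^n$ contains a price $q$ with $\|p-q\|\le n\delta$ and*
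$$r_t(p)-r_t(q)\le\sigma_t\delta+Mn^2\delta^2\quad\text{for all }t.$$

**Proof of Lemma 1.** Label the products so that $p_1\le\dots\le p_n$. Let $q_i$ be the positive part of the multiple of $\delta$ in $[p_i-i\delta,\,p_i-(i-1)\delta)$. Then $0\le p_i-q_i\le i\delta$.

For $y\ge n\delta$, the set $S_y=\{i:p_i>y\}$ is empty or has the form $\{k,\dots,n\}$. The cuts in it exceed $(k-1)\delta$ and the other cuts do not, so Assumption 2 applies. For an outlier curve $g$,
$$\langle p,g(p)\rangle=\int_0^1\sum_{i\in S_y}g_i(p)\,dy\le n\delta+\langle p,g(q)\rangle\le2n\delta+\langle q,g(q)\rangle .$$
So we may take $\sigma_t=2n$ in outlier periods.

In the $T_0$ typical periods, Assumption 1 allows $\sigma_t=Mn\|p-p^o\|$. The hypothesis on $p$ gives $T_0\,\mu\|p-p^o\|^2\le\varepsilon T$. Hence $\sum_t\sigma_t^2\le(4+M^2/\mu)n^2\varepsilon T$. □

The policy uses *levels* $l=0,\dots,L$, where $L=\lfloor\log_4T\rfloor$. Level $l$ has accuracy $e_l$ and spacing $\delta_l$ given by

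$$e_l=2^{-l},\qquad\delta_l=\sqrt{e_l}\,\big(e_l\sqrt T\big)^{-1/n}. \tag{4}$$

An *arm* is a pair $a=(l,q)$ with $q\in G(\delta_l)$, and $N$ is the number of arms. In period $t$, the arm $(l,q)$ is

- *mature* if it was chosen at least $4^l$ times before period $t$;
- *active* if $l=0$, or if some mature arm $(l-1,q')$ satisfies $\|q-q'\|\le3n\delta_{l-1}$.

*Epoch* $k$ consists of the periods $2^k\le t<2^{k+1}$.

**Algorithm 1** (Adaptive Discretization with Unknown ε)

Set $\zeta=\ln(4N^2T^4)$ and $W_{1a}=1$ for every arm. In each period $t$, which lies in some epoch $k$:

1. For each active arm $a=(l,q)$, set the learning rate $\gamma_{ta}=\min\{1,16\zeta/(2^ke_l)\}$. Set the bonus $b_{ta}=0$ if $a$ is mature and $b_{ta}=e_l$ otherwise.
2. Draw an active arm $a_t$ with probabilities $w_{ta}\propto\gamma_{ta}W_{ta}$. Post its price and observe the reward $Y_t=\langle p_t,d_t\rangle$.
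3. For active arms, compute
$$\widehat\ell_{ta}=\mathbf 1\{a=a_t\}\frac{1-(Y_t+b_{ta})/2}{w_{ta}+\gamma_{ta}},\qquad\bar\ell_t=\sum_aw_{ta}\widehat\ell_{ta}.$$
4. For active arms, set $W_{t+1,a}=1+W_{ta}(1-\gamma_{ta}\widehat\ell_{ta})(1+\gamma_{ta}\bar\ell_t)$. Leave the other weights unchanged.

The idea behind (4) is as follows. Each active arm of level $l$ costs about $1/e_l$ in regret. Near a quadratic peak, about $(\sqrt{e_l}/\delta_l)^n=e_l\sqrt T$ such arms become active. Hence $\delta_l$ is the finest spacing at which every level costs about $\sqrt T$. For one product, the grids become *coarser* as the accuracy improves, which is the reverse of ordinary zooming.

We use three consequences of (4). First, $T^{-1/2}\le\delta_l\le\sqrt{e_l}$, so $\zeta\lesssim\log T$. Second, $\delta_{l+1}/\delta_l\in[1/2,2]$. Third, for any constant $K>0$,

$$K\delta_l^2\le e_l/4+K(4K)^{n/2}T^{-1/2}. \tag{5}$$

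To see (5), note that the first term suffices if $(e_l\sqrt T)^{2/n}\ge4K$, and the second exceeds $Ke_l$ otherwise.

The next two lemmas hold for any rewards $Y_t\in[0,1]$ with conditional mean $u_t(p_t)$, where the function $u_t$ is fixed before $a_t$ is drawn. In this section $u_t=r_t$. Put $\ell_{ta}=1-(u_t(q)+b_{ta})/2$ for $a=(l,q)$, and put $\Gamma_t=\sum_{a\text{ active}}\gamma_{ta}$.

**Lemma 2.** *With probability at least $1-1/T$, the following holds for every arm $a$ and every interval $I$ that lies within one epoch and throughout which $a$ is active. If $\gamma$ is the learning rate of $a$ on $I$, then*
$$\sum_{t\in I}(\ell_{t,a_t}-\ell_{ta})\le\frac\zeta\gamma+2\sum_{t\in I}\Gamma_t+\sqrt{2T\zeta}.$$

**Lemma 3.** *On the event of Lemma 2, fix $\tau\le T$, a price $p$ and a level $l^*$. There are levels $l(1)\le\dots\le l(\tau)\le l^*$ with the following property. For all choices of $q_l\in G(\delta_l)$ with $\|q_l-p\|\le n\delta_l$, all prices $p'$ and all $z\ge1$,*
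$$\sum_{t\le\tau}\Big[u_t(q_{l(t)})+\frac{e_{l(t)}}2-u_t(p_t)\Big]\lesssim Te_{l^*}+\frac{\log^2T}z\sum_{t\le\tau}\|p_t-p'\|^2+z^{n/2}\sqrt T\log^3T.$$

Lemma 3 is the central step. It says that the policy competes with successive roundings of $p$ and has $e_{l(t)}/2$ to spare in each period, which will pay for the rounding. The parameters $l^*$ and $z$ appear only in the analysis, so they may depend on $\varepsilon$.

**Theorem 1.** *Under Assumptions 1 and 2, against any adaptive adversary and for every $\varepsilon\in[0,1]$, Algorithm 1 satisfies*
$$R_T\lesssim\Big(\sqrt T+\varepsilon^{\frac n{n+2}}T^{\frac{n+1}{n+2}}\Big)\log^{n+3}T$$
*with probability at least $1-1/T$. The algorithm uses only $n$ and $T$.*

**Proof of Theorem 1.** We may assume $\varepsilon\ge T^{-1/2}$. Let $e^*=\rho(\varepsilon)/T$, which lies in $[T^{-1/2},\varepsilon]$. Let $l^*$ be the largest level with $e_{l^*}\ge e^*$, so that $Te_{l^*}\le2\rho(\varepsilon)$. For $l\le l^*$, Equations (1) and (4) give
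$$\delta_l^2/e_l\le(e^*\sqrt T)^{-2/n}=e^*/\varepsilon .$$

Only prices $p$ that satisfy the hypothesis of Lemma 1 matter for $R_T$. Fix such a price, and let $q_l$ be its rounding at spacing $\delta_l$. By the AM–GM inequality and (5), for $l\le l^*$,
$$r_t(p)-r_t(q_l)\le\frac{e_l}4+\frac{\sigma_t^2\delta_l^2}{e_l}+Mn^2\delta_l^2\le\frac{e_l}2+\frac{\sigma_t^2e^*}\varepsilon+O(T^{-1/2}).$$
The last two terms sum over $t$ to $O(\rho(\varepsilon))$.

Apply Lemma 3 with $\tau=T$ and $p'=p^o$, use (3), and take the supremum over $p$. For some constant $C\ge1$,
$$R_T\le C\Big[\rho(\varepsilon)+\frac{\log^2T}z(R_T+2\varepsilon T)+z^{n/2}\sqrt T\log^3T\Big].$$
Choose $z=2C(\varepsilon/e^*)\log^2T$. The coefficient of $R_T+2\varepsilon T$ becomes $e^*/(2\varepsilon)\le1/2$. Since $(\varepsilon/e^*)^{n/2}\sqrt T=\rho(\varepsilon)$, rearranging proves the theorem. □

**Remark 1.** Take $n=1$ and $\varepsilon=T^{-1/3}$. The bounds of Chen and Wang (2022) and of Kleinberg and Leighton (2003) both give $\widetilde O(T^{2/3})$, whereas Theorem 1 gives $\widetilde O(T^{5/9})$. A quadratic peak has zooming dimension $n/2$. The bounds of Podimata and Slivkins (2021) and Kang et al. (2023) are therefore of order $T^{(n+2)/(n+4)}$ even without outliers, which is $T^{3/5}$ for one product.

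**Remark 2.** Assumption 2 enters only through Lemma 1, whose conclusion also holds when outlier rewards are uniformly Lipschitz. Theorem 1 therefore applies to continuum-armed bandits on $[0,1]^n$. One algorithm has regret $\widetilde O(\sqrt T)$ at a smooth stochastic peak and $\widetilde O(T^{(n+1)/(n+2)})$ against adversarial Lipschitz rewards.

## 5. Removing the Logarithms for a Single Product

Let $J=\lceil\log_{64}\sqrt T\rceil$ and $\varepsilon_j=64^j/\sqrt T$ for $j=0,\dots,J$, so that $1\le\varepsilon_J<64$. In this section $n=1$, and $\rho(\varepsilon_j)=4^j\sqrt T$.

We run Follow-the-Regularized-Leader with the Tsallis regularizer (Audibert and Bubeck 2009, Zimmert and Seldin 2021) on the union of one grid for each $\varepsilon_j$. Every arm is charged an artificial loss, which we call its *tax*. The tax keeps the policy from using the grids meant for large $\varepsilon$ unless they earn correspondingly more.

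**Algorithm 2** (Follow-the-Regularized-Leader on Taxed Grids)

The inputs are numbers $\Lambda_j\in[1,16^j]$. Put $B_j=\Lambda_j\rho(\varepsilon_j)$ and $\omega_j=B_j/(T\sqrt{\varepsilon_j})$. The arms are the pairs $a=(j,q)$ with $q\in G(\omega_j)$, and their taxes are $\chi_{ta}=\min\{1,B_j/\sqrt{tT}\}$. Start from $\widehat L_0=0$. In each period $t$:

1. Let $w_t$ minimize $\langle w,\widehat L_{t-1}\rangle-2\sqrt t\sum_a\sqrt{w_a}$ over probability vectors.
2. Draw $a_t\sim w_t$, post its price, and observe $d_t$.
3. Set $\widehat L_t=\widehat L_{t-1}+\widehat\ell_t$, where $\widehat\ell_{ta}=\mathbf 1\{a=a_t\}(1-p_td_t+\chi_{ta})/w_{ta}$.

The next inequality is standard. We prove it in Section EC.3 for completeness.

**Lemma 4.** *Let $\ell_{ta}=1-r_t(q)+\chi_{ta}$ for $a=(j,q)$. For every arm $a^*$,*
$$\mathbb E\sum_t(\ell_{t,a_t}-\ell_{t,a^*})\le6\,\mathbb E\sum_t\sum_a\sqrt{w_{ta}/t}.$$

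**Theorem 2.** *Let $V=\sum_{j=0}^J\Lambda_j^{-3/2}$. For every $j\le J$,*
$$\mathfrak R_T(\mathrm{Alg.\,2},\varepsilon_j)\lesssim V\sqrt T+\big(\Lambda_j+V^{2/3}\big)\rho(\varepsilon_j).$$

**Proof of Theorem 2.** Write $R=\mathbb ER_T$, and write $\Delta_a=\Delta(q)$ for an arm $a$ with price $q$. We have $\omega_j\le\sqrt{\varepsilon_j}$. By Lemma 1 and the Cauchy–Schwarz inequality, restricting the benchmark to $G(\omega_j)$ costs $O(T\sqrt{\varepsilon_j}\,\omega_j)=O(B_j)$. An arm of that grid pays a total tax of at most $2B_j$.

For $\alpha\in(0,1/2]$, Lemma 4, the AM–GM inequality and (3) give
$$R\le O(B_j)+\mathbb E\sum_{t,a}\Big(6\sqrt{\frac{w_{ta}}t}-\chi_{ta}w_{ta}\Big)\le O(B_j)+\alpha(R+2\varepsilon_jT)+\sum_{t,a}\frac9{t(\chi_{ta}+\alpha\Delta_a)}.$$

We now bound the last sum. Since $\omega_k=\Lambda_k2^{-k}T^{-1/4}$, there are $O(T^{1/3})$ arms. The terms with $\chi_{ta}=1$ therefore contribute $O(T^{1/3}\log T)$. For grid $k$ and $\chi=B_k/\sqrt{tT}$, comparison with an integral gives
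$$\sum_{q\in G(\omega_k)}\frac1{\chi+\alpha\mu(q-p^o)^2}\lesssim\frac1\chi+\frac1{\omega_k\sqrt{\alpha\chi}}.$$
Divide by $t$, sum over $t$, and use $\omega_k\sqrt{B_k}=\Lambda_k^{3/2}$. Grid $k$ contributes $O\big(4^{-k}\sqrt T+\Lambda_k^{-3/2}\sqrt{T/\alpha}\big)$.

Because $V\ge1$, it follows that
$$R\lesssim B_j+\alpha\varepsilon_jT+V\sqrt{T/\alpha}.$$
Taking $\alpha=\min\{1/2,(V/(\varepsilon_j\sqrt T))^{2/3}\}$ completes the proof. □

## 6. Lower Bounds and the Price of Adaptation

In this section $n$ is arbitrary, $\mu\le1/(2n)$ and $M\ge3$. Let $\bar p=(\frac12,\dots,\frac12)$. The linear curve $F(p)=(\mathbf 1-p)/n$ has revenue $\bar r(p)=\frac14-\|p-\bar p\|_2^2/n$. For a function $v$ supported near $\bar p$, let
$$F_v(p)=F(p)+\big(v(p)/p_1,0,\dots,0\big),$$
whose revenue is $\bar r+v$.

Outliers alone can raise the slope of revenue by only $O(\varepsilon)$. The next lemma shows that, together with a suitable typical curve, they can produce any local perturbation whose slope is a small multiple of $\sqrt\varepsilon$.

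**Lemma 5.** *There is a constant $\kappa=\kappa(n)>0$, which may be taken arbitrarily small, with the following property. Let $\varepsilon\in(0,64]$ and $s=\kappa\sqrt\varepsilon$. Then there are $\theta\le\varepsilon/160$ and a curve $f_0$ satisfying Assumption 1 such that, for every $s$-Lipschitz function $v$ vanishing outside $\{\|p-\bar p\|\le s\}$,*
$$F_v=(1-\theta)f_0+\theta g$$
*for some demand curve $g$ satisfying Assumption 2.*

For $n=1$, the curve $f_0$ constructed in the proof is $C^2$-close to $1-p$, with $f_0(0)=1$ and $f_0(1)=0$. It therefore has the bi-Lipschitz demand and strongly concave revenue that Chen and Wang (2022) assume.

**Theorem 3.** *Every policy $\pi$ satisfies:*

*(a) $\mathfrak R_T(\pi,\varepsilon)\gtrsim\sqrt T+\rho(\varepsilon)$ for every $\varepsilon\in[0,1]$;*

*(b)* $\displaystyle\sum_{j=0}^J\Big(\frac{\rho(\varepsilon_j)}{\mathfrak R_T(\pi,\varepsilon_j)}\Big)^{\frac{n+2}2}\lesssim\frac{\mathfrak R_T(\pi,0)}{\sqrt T}.$

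Part (a) shows that Theorem 1 is optimal up to logarithms, even among policies that know $\varepsilon$. Part (b) says that protection against each contamination level must be paid for in the market without outliers, and that these payments add up. For one product, this gives exact answers.

**Corollary 1.** *Let $n=1$. Then*
$$\inf_\pi\mathfrak R_T(\pi,\varepsilon)\asymp\sqrt T+\varepsilon^{1/3}T^{2/3}\quad\text{for every }\varepsilon\in[0,1],$$
*and*
$$\inf_\pi\sup_{\varepsilon\in[0,1]}\frac{\mathfrak R_T(\pi,\varepsilon)}{\sqrt T+\varepsilon^{1/3}T^{2/3}}\asymp(\log T)^{2/5}.$$

**Proof of Corollary 1.** Given $\varepsilon$, let $j$ be the least index with $\varepsilon_j\ge\varepsilon$. Then $\rho(\varepsilon_j)\le\sqrt T+4\rho(\varepsilon)$.

For the first claim, apply Theorem 2 with $\Lambda_j=1$ and $\Lambda_k=16^k$ for $k\ne j$, so that $V\le3$. Theorem 3(a) gives the matching lower bound.

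For the second claim, take $\Lambda_k=\min\{16^k,J^{2/5}\}$, so that $V\le2+J^{2/5}$. Conversely, if a policy has worst-case ratio $\Lambda$, Theorem 3(b) gives $J\Lambda^{-3/2}\lesssim\Lambda$. □

For general $n$, the same argument shows that adaptation costs a factor of order at least $(\log T)^{2/(n+4)}$. Some logarithmic factor in Theorem 1 is therefore unavoidable.

## 7. Dynamic Pricing with Inventory Constraints

Now let there be $m$ resources with initial stock $xT$, where $x\in(0,1]^m$. A demand $d$ consumes $Ad$ for a known matrix $A\in[0,1]^{m\times n}$. Selling ends once some resource has less than one unit left, for the retailer and the benchmark price alike. Constants in this section may also depend on $f_0$, $A$ and $x$.

The cost of outliers depends on whether the stock binds. Part (b) below adapts the spend-or-save argument of Immorlica et al. (2022).

**Proposition 1.**

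*(a) Suppose that Assumptions 1 and 2 hold, that $f_0$ is continuous at $p^o$, and that $Af_0(p^o)<x$ coordinatewise. Let $\varepsilon$ be at most a sufficiently small constant and let $T$ be large. With probability $1-O(1/T)$, Algorithm 1 never runs out of stock and satisfies the bound of Theorem 1.*

*(b) Let $n=m=A=1$, $f_0(p)=1-p$, $x=1/4$ and $\varepsilon\le1/4$. Every policy has expected regret at least $\varepsilon T/48-O(\sqrt T)$ against the best fixed price on some instance satisfying Assumption 2, even if it knows $f_0$.*

We match part (b) on general networks under the following condition, which replaces Assumptions 1 and 2. Let $\mathcal L_t(p,\lambda)=r_t(p)+\langle\lambda,x-Af_t(p)\rangle$.

**Assumption 3 (Regular Fluid Optimum).** *There are a price $p^*$ and a vector $\lambda^*\ge0$ such that $Af_0(p^*)\le x$ and $f_0$ is $C^2$ near $p^*$. With $r^*=r_0(p^*)$, we have $\langle\lambda^*,x\rangle\le r^*$ and $\mathcal L_0(p,\lambda^*)\le r^*-\mu\|p-p^*\|^2$ for all $p$.*

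The two inequalities follow from convex duality under standard conditions: revenue is strongly concave in demand on a convex set containing $0$, and price is Lipschitz in demand. By weak duality, no policy earns more than $Tr^*+\varepsilon T$ in expectation. A bound against $Tr^*$ is therefore also a bound against the best fixed price, up to $\varepsilon T$.

We combine Algorithm 1 with the Lagrangian scheme of Immorlica et al. (2022).

**Algorithm 3** (Network Revenue Management with Unknown ε)

Let $\bar\lambda=1/\min_ix_i$ and $\lambda_1=0$. Until selling ends:

1. Run one period of Algorithm 1 with the reward $Y_t=\big(\langle p_t-A^\top\lambda_t,d_t\rangle+m\bar\lambda\big)/(1+m\bar\lambda)$.
2. Let $\lambda_{t+1}$ be the projection of $\lambda_t-(x-Ad_t)/\sqrt T$ onto $[0,\bar\lambda]^m$.

**Theorem 4.** *Suppose Assumption 3 holds and the outlier curves are arbitrary and adaptively chosen. With probability $1-O(1/T)$, Algorithm 3 earns at least*
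$$Tr^*-O\big(\sqrt T\log^{n+3}T+\varepsilon T\big).$$

For a fixed number of products, this gives the network extension that Chen and Wang (2022, Section 8) pose as an open direction.

## 8. Conclusion

Against the best fixed price in hindsight, outliers that obey the law of demand cost $\varepsilon^{n/(n+2)}T^{(n+1)/(n+2)}$ rather than $\varepsilon T$. One policy attains this rate up to logarithms over the whole range from a stationary market to a fully adversarial one. Binding inventory restores the linear term.

Three questions remain for $n\ge2$. The exact logarithmic price of adaptation is not determined here. Our constants grow at least exponentially in $n$, and we do not know their best order. Finally, the curves in our lower bound satisfy Assumption 2 but need not come from unit-demand customers, so that narrower class of outliers may admit a smaller rate.

# Proofs of Statements

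## EC.1. Proof of Lemma 2

Let $\mathbb E_t$ denote expectation given everything determined before $a_t$ is drawn.

Because $w_{ta}\propto\gamma_{ta}W_{ta}$, we have $\sum_a\gamma_{ta}W_{ta}(\bar\ell_t-\widehat\ell_{ta})=0$, where the sum is over active arms. The total weight therefore grows by at most $N$ per period, and every weight stays in $[1,2NT]$. It follows that

$$\prod_{t\in I}(1-\gamma\widehat\ell_{ta})(1+\gamma\bar\ell_t)\le2NT. \tag{EC.1}$$

Put $y=1-(Y_t+b_{ta})/2\in[0,1]$. If $a_t=a$, then
$$(1-\gamma\widehat\ell_{ta})^{-1}=1+\frac{\gamma y}{w_{ta}+\gamma-\gamma y}\le1+\frac{\gamma y}{w_{ta}}.$$
Hence $\mathbb E_t(1-\gamma\widehat\ell_{ta})^{-1}\le\exp(\gamma\ell_{ta})$.

An active arm stays active. So, conditionally on $a$ being active at the start of $I$, the product
$$\prod_{t\in I}(1-\gamma\widehat\ell_{ta})^{-1}\exp(-\gamma\ell_{ta})$$
has mean at most one. By Markov's inequality and a union bound over at most $NT^2$ pairs $(a,I)$, all these products are at most $2NT^3$ with probability at least $1-1/(2T)$.

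Multiply this bound by (EC.1), take logarithms, and use $\ln(1+y)\ge y-y^2/2$ for $y\ge0$. Since $\bar\ell_t\in[0,1]$ and $\gamma\le\Gamma_t$,
$$\sum_{t\in I}(\bar\ell_t-\ell_{ta})\le\frac\zeta\gamma+\frac{|I|\gamma}2\le\frac\zeta\gamma+\sum_{t\in I}\Gamma_t .$$

Finally, $\ell_{t,a_t}-\bar\ell_t\in[-1,1]$ and
$$\mathbb E_t[\ell_{t,a_t}-\bar\ell_t]=\sum_{a'\text{ active}}\frac{w_{ta'}\,\ell_{ta'}\,\gamma_{ta'}}{w_{ta'}+\gamma_{ta'}}\le\Gamma_t .$$
By the Azuma–Hoeffding inequality, $\sum_{t\in I}(\ell_{t,a_t}-\bar\ell_t)\le\sum_{t\in I}\Gamma_t+\sqrt{2T\zeta}$ for all intervals $I$, except with probability $T^2\exp(-\zeta)\le1/(2T)$. Adding the two bounds proves the lemma. □

## EC.2. Proof of Lemma 3

**The comparison arms.** Let $\mathcal N_l$ be the set of level-$l$ arms whose prices are within $n\delta_l$ of $p$. Let $l(t)$ be the largest $l\le l^*$ such that every arm of $\mathcal N_l$ is active in period $t$. This sequence is nondecreasing and does not depend on the choice of the $q_l$.

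Suppose $l(t)=l<l^*$. Then no arm of $\mathcal N_l$ is mature in period $t$. Otherwise all of $\mathcal N_{l+1}$ would be active, because $n\delta_l+n\delta_{l+1}\le3n\delta_l$. In every period, the arm $(l(t),q_{l(t)})$ therefore has a bonus of at least $e_{l(t)}-e_{l^*}$.

Split $\{1,\dots,\tau\}$ into the $O(\log T)$ maximal intervals $I$ on which both the epoch and $l(t)$ are constant. Let $\gamma_I$ be the learning rate of the comparison arm on $I$. Summing Lemma 2 over these intervals and multiplying by two gives

$$\sum_{t\le\tau}\big[u_t(q_{l(t)})+e_{l(t)}-u_t(p_t)\big]\le Te_{l^*}+\sum_I\frac{2\zeta}{\gamma_I}+\sum_{t\le\tau}(b_{t,a_t}+4\Gamma_t)+O(\sqrt T\log^{3/2}T). \tag{EC.2}$$

**The learning-rate terms.** An interval in epoch $k$ at level $l$ has $2\zeta/\gamma_I\le2\zeta+2^ke_l/8$. The levels of the intervals in one epoch are distinct, so their accuracies sum to at most $2e_{l(2^k)}$. For $k\ge1$, monotonicity gives
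$$2^ke_{l(2^k)}\le2\sum_{t\in\text{epoch }k-1}e_{l(t)}.$$
Consequently,

$$\sum_I\frac{2\zeta}{\gamma_I}\le O(\log^2T)+\frac12\sum_{t\le\tau}e_{l(t)}. \tag{EC.3}$$

**The cost of active arms.** A level-$l$ arm collects a total bonus of at most $4^le_l=2^l$. Its learning rates sum to at most $16\zeta2^l$ in each epoch. Thus
$$\sum_{t\le\tau}(b_{t,a_t}+4\Gamma_t)\lesssim Q\log^2T,$$
where $Q$ is the sum of $2^l$ over the arms active in period $\tau$.

There are $O(\sqrt T)$ arms at level $0$, and each mature arm activates $O(1)$ arms at the next level. Hence $Q\lesssim\sqrt T+\sum_{\text{mature}}2^l$. We split the mature arms into two groups.

- A mature arm $(l,q)$ with $\|q-p'\|^2>ze_l$ has contributed at least $4^lze_l=z2^l$ to $\sum_{t\le\tau}\|p_t-p'\|^2$.
- The remaining level-$l$ arms number at most $(2\sqrt{ze_l}/\delta_l+2)^n\lesssim z^{n/2}e_l\sqrt T$.

Therefore
$$Q\lesssim\frac1z\sum_{t\le\tau}\|p_t-p'\|^2+z^{n/2}\sqrt T\log T .$$
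Substituting this bound and (EC.3) into (EC.2) proves the lemma. □

## EC.3. Proof of Lemma 4

Let $\Phi_t(\widehat L)=\min_w\{\langle w,\widehat L\rangle-2\sqrt t\sum_a\sqrt{w_a}\}$, where the minimum is over probability vectors. The minimizer $w_t$ has positive coordinates. For any probability vector $w$, put $y_a=\sqrt{w_{ta}}-\sqrt{w_a}$. First-order optimality of $w_t$ gives
$$\langle w,\widehat L_t\rangle-2\sqrt t\sum_a\sqrt{w_a}=\Phi_t(\widehat L_{t-1})+\sum_a\Big(w_a\widehat\ell_{ta}+\frac{\sqrt t\,y_a^2}{\sqrt{w_{ta}}}\Big).$$
Use $w_a\ge w_{ta}-2y_a\sqrt{w_{ta}}$ and $\widehat\ell_{ta}\ge0$, and minimize over each $y_a$. This yields
$$\Phi_t(\widehat L_t)\ge\Phi_t(\widehat L_{t-1})+\langle w_t,\widehat\ell_t\rangle-\frac1{\sqrt t}\sum_aw_{ta}^{3/2}\,\widehat\ell_{ta}^{\,2}.$$

Evaluating the objective of $\Phi_{t-1}$ at $w_t$ shows that
$$\Phi_t(\widehat L_{t-1})\ge\Phi_{t-1}(\widehat L_{t-1})-2\sum_a\sqrt{w_{ta}/t}.$$
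Sum both inequalities over $t$, using $\Phi_0(0)=0$ and $\Phi_T(\widehat L_T)\le\widehat L_{T,a^*}$. The estimates are unbiased and satisfy $\mathbb E_t\widehat\ell_{ta}^{\,2}\le4/w_{ta}$. Taking expectations proves the lemma. □

## EC.4. Proof of Lemma 5

Let $\xi_1,\dots,\xi_n$ be independent, with a common smooth density $\varphi$ that is positive exactly on $(-1,1)$. For $y\in\mathbb R^n$, let $H(y)$ be the vector of purchase probabilities of a unit-demand customer with valuations $\xi$ who faces prices $y$.

The map $H$ is the convolution of a bounded function with a smooth, compactly supported density. Its first two derivatives are therefore bounded. Its Jacobian has nonnegative off-diagonal entries and nonpositive row and column sums. At $y=0$, each of these sums equals $-\varphi(0)\Pr(\xi_1\le0)^{n-1}<0$. Hence there is $c\in(0,1)$ such that, whenever $\|y\|\le c$, all these sums are at most $-c$, $H_1(y)\ge c$, and $\sum_iH_i(y)\le1-c$.

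Put $\nu=\sqrt\varepsilon/32\le1/4$ and $\theta=c'\nu^2$, where $c'=c'(n)\le1$ is small. Define
$$g_0(p)=H\Big(\frac{p-\bar p}\nu\Big),\qquad f_0=\frac{F-\theta g_0}{1-\theta},\qquad g=g_0+\frac{F_v-F}\theta .$$
Then $F_v=(1-\theta)f_0+\theta g$ and $\theta\le\varepsilon/160$.

**The typical curve.** If $g_{0,i}(p)>0$, then $p_i<3/4$ and $F_i(p)\ge1/(4n)$. If $\sum_ig_{0,i}(p)<1$, then all prices exceed $1/4$ and $\sum_iF_i(p)\le3/4$. So $f_0$ takes values in $\mathcal X$ once $\theta\le1/(4n)$.

The difference $f_0-F$ is $O(c')$ in the $C^2$ norm. For small $c'$, the revenue $r_0$ therefore has an interior maximizer and a Hessian between $-3I/n$ and $-I/n$. This gives Assumption 1 with $\mu=1/(2n)$ and $M=3$.

**The outlier curve.** We have $|v|\le s^2$. The difference $g-g_0$ is thus bounded by $O(\kappa^2/c')$ and has Lipschitz constant $O(\kappa/c')/\nu$. Choose $\kappa$ so small that these quantities are at most $c$ and $c/\nu$, and that $s<c\nu$. Then $g$ takes values in $\mathcal X$.

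Let $p$, $q$ and $S$ be as in Assumption 2, and move along the segment from $p$ to $q$. Within distance $c\nu$ of $\bar p$, Equation (2) shows that $\sum_{i\in S}g_{0,i}$ increases at rate at least $c\|p-q\|/\nu$. This offsets any decrease in $g-g_0$. Elsewhere, $g$ agrees locally with $g_0$ and the rate is nonnegative. So $g$ satisfies Assumption 2. □

## EC.5. Proof of Theorem 3

In all instances below, each customer buys at most one unit, with probabilities given by the demand curve. The *market $F_v$* is the stationary market with demand curve $F_v$. We begin with a testing lemma.

**Lemma EC.1.** *Let $\varepsilon\in[T^{-1/2},64]$, $s=\kappa\sqrt\varepsilon$ and $hT>4(\mathfrak R_T(\pi,\varepsilon)+1)$. Let $v$ be $(s/2)$-Lipschitz and vanish outside $\{\|p-\bar p\|\le s\}$. Let $U$ be an open cube of side $4h/s$ inside that set, whose center is $h/2$-optimal for $\bar r+v$. Then, in the market $F_v$, the expected number of prices that $\pi$ posts in $U$ is at least $\min\{T/4,c_1h^{-2}\}$, where $c_1=c_1(n)>0$.*

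**Proof of Lemma EC.1.** Let $p_U$ be the center of $U$, and let $v'=v+(h-\frac s2\|p-p_U\|)_+$.

Decompose $F_{v'}$ by Lemma 5. Before selling starts, make each period an outlier period independently with probability $\theta$. The policy then faces the market $F_{v'}$. By the Chernoff bound, there are more than $\varepsilon T$ outlier periods with probability at most $\exp(-4\varepsilon T)\le1/T$. Conditioning on the set of outlier periods shows that the expected regret in the market $F_{v'}$ is at most $\mathfrak R_T(\pi,\varepsilon)+1$, which is less than $hT/4$.

In that market, every price outside $U$ loses at least $h/2$. So $\pi$ posts more than $T/2$ prices in $U$ in expectation.

The markets $F_v$ and $F_{v'}$ differ only on $U$. For small $\kappa$, all outcome probabilities there are at least $1/(4n)$, so each visit to $U$ contributes $O(h^2)$ to the Kullback–Leibler divergence. Suppose the conclusion fails with a sufficiently small $c_1$. Then the divergence between the two histories is at most $1/8$, and their total variation distance is at most $1/4$ by Pinsker's inequality. The expected number of visits in the market $F_{v'}$ is then at most $T/4+T/4$, a contradiction. □

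### EC.5.1. The Term $\sqrt T$ in Part (a)

We use the standard two-point argument. Fix a smooth function $\phi$ supported in $[-1,1]^n$, with small $C^2$ norm and $\nabla\phi(0)\ne0$. Let $\eta=T^{-1/4}/4$ and $v(p)=\eta^2\phi((p-\bar p)/\eta)$.

Both $F$ and $F_v$ satisfy Assumption 1, and their maximizers are $\Omega(\eta)$ apart. The divergence between the two histories is $O(T\eta^4\|\phi\|_\infty^2)$, which is at most $1/2$ for small $\phi$.

Count the periods in which $p_t$ is closer to the maximizer under $F_v$ than to $\bar p$. By Pinsker's inequality, the expected counts in the two markets differ by at most $T/2$. Each counted period loses $\Omega(\eta^2)$ under $F$, and each other period loses $\Omega(\eta^2)$ under $F_v$. The two regrets therefore sum to $\Omega(\eta^2T)$, and $\mathfrak R_T(\pi,0)\gtrsim\sqrt T$.

### EC.5.2. The Term $\rho(\varepsilon)$ in Part (a)

We may assume $\varepsilon\ge T^{-1/2}$. Take
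$$v(p)=-\frac1n\Big((s/4)^2-\|p-\bar p\|_2^2\Big)_+,\qquad h=\frac{c_2\,\rho(\varepsilon)}T .$$
Then $v$ is $(s/2)$-Lipschitz, and $\bar r+v$ is maximal throughout the Euclidean ball of radius $s/4$ around $\bar p$. This ball contains $Z=\lfloor s^2/(8\sqrt n\,h)\rfloor^n$ disjoint open cubes of side $4h/s$.

We have $s^2/h=(\kappa^2/c_2)(\varepsilon\sqrt T)^{2/(n+2)}$. For small $c_2$, it follows that $Z>4$ and $Z\gtrsim c_2^{-n-2}h^2T$. Hence $Z\min\{T/4,c_1h^{-2}\}>T$ when $c_2$ is small enough.

The conclusion of Lemma EC.1 therefore cannot hold for all these cubes, so $4(\mathfrak R_T(\pi,\varepsilon)+1)\ge hT=c_2\rho(\varepsilon)$. Together with Section EC.5.1, this proves part (a).

### EC.5.3. Part (b)

Let $s_j=\kappa\sqrt{\varepsilon_j}$. Let $\eta_j$ be the smallest integer power of $2$ with $2\eta_j^2T>\mathfrak R_T(\pi,\varepsilon_j)+1$. By Section EC.5.1,
$$\eta_j^2\asymp\mathfrak R_T(\pi,\varepsilon_j)/T\gtrsim T^{-1/2}.$$
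By (1), the claim is equivalent to

$$\sum_{j=0}^J\frac{s_j^n}{\eta_j^{n+2}}\lesssim\mathfrak R_T(\pi,0). \tag{EC.4}$$

The indices with $\eta_j>s_j/32$ contribute $O(\sum_js_j^{-2})=O(\sqrt T)$, which is $O(\mathfrak R_T(\pi,0))$.

For any other index, apply Lemma EC.1 with $v=0$ and $h=8\eta_j^2$. In the region $\bar p+(\eta_j,2\eta_j)^n$, the revenue gap of $\bar r$ lies between $\eta_j^2$ and $h/2$. This region contains $\lfloor s_j/(32\eta_j)\rfloor^n$ disjoint cubes of side $4h/s_j$, and each cube is visited $\Omega(\eta_j^{-4})$ times in expectation. In the market $F$, which has no outliers, the region therefore generates regret $\Omega(s_j^n/\eta_j^{n+2})$.

Different values of $\eta_j$ give disjoint regions. Among indices that share one value, the terms of (EC.4) grow geometrically in $j$, so their sum is at most twice the largest. Summing over the distinct regions proves (EC.4). □

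## EC.6. Proof of Proposition 1

**Part (a).** Choose $c>0$ and a neighborhood of $p^o$ on which $Af_0\le x-c\mathbf 1$. Consider the run of Algorithm 1 with unlimited stock.

By Theorem 1 and (3), with probability at least $1-1/T$, only $O(\varepsilon T)+o(T)$ periods are outlier periods or have a price outside this neighborhood. For small $\varepsilon$ and large $T$, this number is at most $cT/2$. Then $\sum_tAf_t(p_t)\le xT-(cT/2)\mathbf 1$.

By the Azuma–Hoeffding inequality, realized consumption leaves at least one unit of every resource with probability $1-O(1/T)$. On that event, the constrained and unconstrained runs coincide.

**Part (b).** Let demands be binary. Put $E=\lfloor\varepsilon T\rfloor$, $r(d)=d(1-d)$ and $\bar d=T/(4(T-E))\le1/3$. Consider two instances. In the first there are no outliers. In the second, the last $E$ customers buy nothing.

Let $y$ be the expected stock left after period $T-E$, which is the same in both instances. Since $r$ is concave and $r'(\bar d)\ge1/3$, the expected revenue up to that period is at most $(T-E)r(\bar d)-y/3$.

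In the second instance, the price $1-\bar d$ earns $(T-E)r(\bar d)-O(\sqrt T)$. The regret is therefore at least $y/3-O(\sqrt T)$.

In the first instance, the price $3/4$ earns $3T/16-O(\sqrt T)$. The policy earns at most $y$ in the last $E$ periods, and $(T-E)r(\bar d)\le3T/16-E/16$. The regret is therefore at least $E/16-2y/3-O(\sqrt T)$.

The larger of the two regrets is at least $E/48-O(\sqrt T)$. □

## EC.7. Proof of Theorem 4

Let $\tau$ be the last selling period, and put
$$X=\sum_{t\le\tau}\big[r^*-\mathcal L_t(p_t,\lambda_t)\big],\qquad D=\sum_{t\le\tau}\|p_t-p^*\|^2 .$$

**The prices.** The mean reward $u_t$ equals $\mathcal L_t(\cdot,\lambda_t)/(1+m\bar\lambda)$ plus a term that does not depend on the price. Apply Lemma 3 with $p=p'=p^*$ and $l^*=L$.

The levels $l(t)$ do not depend on the choice of the $q_l$. We may therefore average the lemma over random roundings with $\mathbb Eq_l=p^*$ and $\|q_l-p^*\|\le\delta_l$. Since $f_0$ is bounded and is $C^2$ near $p^*$, every typical period satisfies
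$$\mathbb E_{q_l}\mathcal L_t(q_l,\lambda_t)\ge\mathcal L_0(p^*,\lambda_t)-O(\delta_l^2)\ge r^*-O(\delta_l^2).$$
By (5), the spare term $e_l/2$ absorbs this error up to $O(T^{-1/2})$. Each outlier period costs $O(1)$. Hence, for every $z\ge1$,

$$X\lesssim\varepsilon T+\frac{\log^2T}zD+z^{n/2}\sqrt T\log^3T. \tag{EC.5}$$

**The multipliers.** The regret bound for projected gradient descent (Zinkevich 2003) gives, for all $\lambda\in[0,\bar\lambda]^m$,
$$\sum_{t\le\tau}\langle\lambda_t-\lambda,\,x-Ad_t\rangle\le m(\bar\lambda^2+1)\sqrt T/2.$$
Apply the maximal Azuma–Hoeffding inequality to the centered sums of $\langle p_t,d_t\rangle$, of $\langle\lambda_t,Ad_t\rangle$, and of each coordinate of $Ad_t$. With probability $1-O(1/T)$, for all such $\lambda$,

$$\sum_{t\le\tau}\big[r^*-\mathcal L_t(p_t,\lambda)\big]\le X+O(\sqrt{T\log T}), \tag{EC.6}$$

and the same inequality holds with $d_t$ in place of $f_t(p_t)$ on the left.

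**Combining the bounds.** Since $\langle\lambda^*,x\rangle\le1$, the vector $\lambda^*$ lies in $[0,\bar\lambda]^m$. Taking $\lambda=\lambda^*$ in (EC.6) and using Assumption 3 gives
$$\mu D\le X+O(\varepsilon T+\sqrt{T\log T}).$$
Substitute this into (EC.5), with $z$ a large multiple of $\log^2T$. We obtain $X\lesssim\varepsilon T+\sqrt T\log^{n+3}T$.

If $\tau=T$, the theorem follows from (EC.6) with $\lambda=0$. Otherwise, more than $x_iT-1$ units of some resource $i$ have been consumed. Let $\lambda$ have $i$th coordinate $1/x_i$ and all other coordinates zero. Then $\sum_{t\le\tau}\langle\lambda,x-Ad_t\rangle\le\tau-T+\bar\lambda$, and (EC.6) gives
$$\sum_{t\le\tau}\langle p_t,d_t\rangle\ge\tau r^*+(T-\tau)-X-O(\sqrt{T\log T})\ge Tr^*-X-O(\sqrt{T\log T}),$$
because $r^*\le1$. This proves the theorem. □
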